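\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bh}{\mathbf h}
\newcommand{\bff}{\mathbf f}

\title{From Frobenius Back to Spectral:\\ When Muon Regains Its Spectral Implicit Bias}
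\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon with exact orthogonalization maximizes the spectral margin on separable data. \citet{wu} showed that a fixed number of Newton--Schulz iterations and a positive stabilization constant replace this bias by the Frobenius one. They asked whether the spectral margin can be recovered, with the constant held fixed, for Muon's own quintic polynomial, whose iterates do not converge. We prove that it can. One random schedule of stepsizes and iteration counts, which never looks at the data, succeeds almost surely for every separable binary or multiclass problem, every momentum and every positive constant. It uses $5+o(1)$ iterations per step on average. When the constant is zero, one dataset defeats every schedule, so the stabilizer that causes the Frobenius bias is also what makes recovery possible. The main technical step is an anti-concentration bound for singular values in which the only randomness is the stepsize. We then characterize the hyperbolic polynomials that permit recovery, show that it also holds for chaotic polynomials, and prove that the iteration counts we need are optimal up to an arbitrarily slowly growing factor.
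\end{abstract}

\section{Introduction}

On separable data, many classifiers drive the training loss to zero, and the optimizer decides which of them is reached. Gradient descent reaches the direction of largest Euclidean margin \citep{soudry}. Steepest descent in another norm maximizes the margin in that norm \citep{gunasekar}.

Muon \citep{jordan} is modeled on steepest descent in the spectral norm. If its update is the exact polar factor of the momentum, it maximizes the spectral margin \citep{fan}. The implemented update is different: it divides the momentum $N$ by $\norm N_\F+\eps$ and applies a quintic polynomial five times. \citet{wu} proved that this update, with a small constant stepsize, selects the Frobenius max-margin direction.

They also restored the spectral margin, without momentum, by letting the iteration count grow and making one of two further changes. The first replaces the quintic by a cubic whose iterates converge to the polar factor. The second replaces $\eps$ by a random multiple of the gradient norm. They left open whether such a change is needed \citep[Section~4.2]{wu}.

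\begin{tcolorbox}[colback=black!5,colframe=black!60,boxrule=0.8pt]
\centering\itshape
Can Muon reach the spectral max-margin with its own polynomial and a fixed stabilizer? Which other polynomials allow this?
\end{tcolorbox}

It can, and the property that matters is the convergence of \emph{averages} of the iterates for \emph{almost every} singular value. Almost every positive orbit of the quintic in the relevant interval approaches a cycle of length four, so the average over four consecutive iteration counts is usually close to a multiple of the polar factor. The difficulty lies in the exceptional singular values. They accumulate at zero, no mixture of iteration counts removes them, and training could hold a singular value at one of them. We show that when $\eps>0$, a slight randomization of the stepsize prevents this. We obtain the following results.

\begin{itemize}[leftmargin=*]
\item We resolve the open problem of \citet{wu}. The result covers EMA and Nesterov-style momentum and the exponential, logistic and cross-entropy losses. The extra Newton--Schulz work over $T$ steps is $o(T)$ (Section~\ref{sec:quintic}).
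\item We prove recovery for every polynomial whose iterates can be averaged to a constant. Without momentum, this includes a whole family of cubics that contains chaotic maps (Section~\ref{sec:general}).
\item We prove converses for all three ingredients. The quintic cannot recover the margin when $\eps=0$. A hyperbolic polynomial can recover it when $\eps>0$ exactly if the attracting cycles reached from small inputs have equal means. The iteration count must reach order $\log(1/\text{loss})$ (Section~\ref{sec:limits}).
\end{itemize}

\section{Preliminary}

\subsection{Notation}
We write $\ip AB=\operatorname{tr}(A^\top B)$, and $\norm\cdot_\F$, $\norm\cdot_\op$, $\norm\cdot_*$ for the Frobenius, spectral and nuclear norms. The $K$-th iterate of an odd polynomial $p$ is $p^{\circ K}$, and $\mathcal P_K(U\Sigma V^\top)=Up^{\circ K}(\Sigma)V^\top$ for an SVD $U\Sigma V^\top$. The Lebesgue measure of a Borel set $Y\subset\R$ is $|Y|$, and for a set of indices $|\cdot|$ is the cardinality. The letters $c,C$ denote positive constants that may change from line to line and do not depend on time.

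\subsection{Problem setting and implicit bias}
Let $A_1,\dots,A_n\in\R^{d_1\times d_2}$ be signed features, with the indices partitioned into groups $\mathcal G$. The loss is
\[
\cL(W)=\frac1n\sum_{\mathcal G}\varphi\Big(\sum_{i\in\mathcal G}e^{-\ip{A_i}W}\Big),
\qquad \varphi(u)=u\quad\text{or}\quad\varphi(u)=\log(1+u).
\]
Singleton groups give the exponential and logistic losses. Multiclass cross-entropy is obtained, up to a factor that only rescales $\eps$, by giving a sample $(x,y)$ the group of features $(e_y-e_{y'})x^\top$, $y'\ne y$.

\begin{assumption}[Separable data]\label{ass:sep}
Some $U$ with $\norm U_\F=1$ satisfies $\ip{A_i}U\ge\gamma>0$ for all $i$.
\end{assumption}

Define
\[
\gamma_\op=\max_{\norm W_\op\le1}\min_i\ip{A_i}W,\qquad
\gap(W)=\gamma_\op-\frac{\min_i\ip{A_i}W}{\norm W_\op}\ge0 .
\]
A trajectory \emph{recovers the spectral margin} if $\cL(W_T)\to0$ and $\gap(W_T)\to0$.

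\subsection{Muon with a variable iteration count}
Fix $0\le\beta<1$ and $0\le\kappa\le1$. Write $\cL_t=\cL(W_t)$ and $G_t=\nabla\cL(W_t)$. Starting from $M_{-1}=0$, Muon computes
\begin{equation}\label{eq:muon}
\begin{gathered}
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad N_t=(1-\kappa)G_t+\kappa M_t,\\
\widehat N_t=\frac{N_t}{\norm{N_t}_\F+\eps},\qquad
D_t=\mathcal P_{K_t}(\widehat N_t),\qquad W_{t+1}=W_t-\eta_tD_t .
\end{gathered}
\end{equation}
A \emph{schedule} is a sequence of stepsizes $\eta_t>0$ and iteration counts $K_t\ge1$. The polynomial of \citet{jordan} is
\[
p_{\rm quin}(s)=3.4445s-4.7750s^3+2.0315s^5 .
\]

\begin{assumption}[Bounded positive orbits]\label{ass:poly}
The polynomial $p$ is odd, $a:=p'(0)>1$, and $p((0,B])\subset(0,B]$ for some $B\ge1$.
\end{assumption}

The quintic satisfies this with $B=5/4$ (Lemma~\ref{lem:quintic}). Assumptions~\ref{ass:sep} and~\ref{ass:poly} are in force throughout.

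Write $G_t=-\frac1n\sum_iw_{t,i}A_i$, where $w_{t,i}$ is $e^{-\ip{A_i}{W_t}}$ times the value of $\varphi'$ for the group of $i$. We measure the gradient scale and the momentum lag by
\[
\rho_t=\frac1n\sum_iw_{t,i},\qquad E_t=\frac{M_{t-1}-G_t}{\rho_t},
\qquad\text{so that}\quad N_t=G_t+\kappa\beta\rho_tE_t .
\]
If $\beta=0$, replacing $(\beta,\kappa)$ by $(1/2,0)$ leaves the iterates unchanged. In the lemmas and proofs we therefore assume $\beta>0$.

\section{Spectral Max-Margin Bias under Fixed Stabilization}\label{sec:main}

We first state the result for the quintic, and then the general theorem from which it follows. Table~\ref{tab} compares both with earlier work. Below, $U_0,U_1,\dots$ are uniform on $(0,1)$, and all random choices are independent.

\subsection{Recovery for the original quintic}\label{sec:quintic}

\begin{theorem}[Spectral recovery for the quintic]\label{thm:quintic}
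Fix $\bar\eta>0$ and let $\eta_t=\bar\eta\,(t+1+U_t)^{-1/3}$. Set $K_t=5$ unless $t\ge64$ is a perfect square. In that case, draw $j$ uniformly among the integers with $t^{1/6}\le2^j\le t^{1/3}$, and then draw $K_t$ uniformly from $\{2^j,\dots,2^j+3\}$.

For every separable problem and all $\eps>0$, $\beta$, $\kappa$ and $W_0$, iteration~\eqref{eq:muon} with $p=p_{\rm quin}$ satisfies, almost surely,
\[
\cL(W_T)\to0,\qquad \gap(W_T)=O(1/\log T).
\]
The first $T$ steps use $5T+O(T^{5/6})$ Newton--Schulz iterations in total.
\end{theorem}

For comparison, the quintic result of \citet{wu} assumes exponential loss, $\beta=0$ and a gradient-dependent stabilizer. With harmonic stepsizes, it gives a gap of $O(\log\log T/\log T)$ using order $T\log T$ iterations.

If no rate is required, the largest iteration count can be nearly logarithmic.

\begin{corollary}[Nearly logarithmic iteration counts]\label{cor:log}
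For every function $\omega(t)\to\infty$ there is a random schedule, independent of the problem, with $K_t\le\omega(t)\log t$ for large $t$, under which the quintic almost surely recovers the spectral margin for every separable problem and all $\eps>0$, $\beta$, $\kappa$, $W_0$. Under this schedule $\log t=o(\log(1/\cL_t))$.
\end{corollary}

\subsection{Recovery for general polynomials}\label{sec:general}

\begin{definition}\label{def:avg}
An \emph{averaging sequence} for $p$ consists of positive integers $k_0,k_1,\dots$ with $k_j\ge2k_{j-1}$, and probability laws $\pi_j$ on $\{1,\dots,k_j\}$ for $j\ge1$, such that for some $\mu>0$ and $s_0\in(0,1]$,
\[
\int_0^{s_0}|f_j(s)-\mu|\,ds\le Ce^{-ck_{j-1}},
\qquad f_j:=\sum_k\pi_j(k)\,p^{\circ k}.
\]
\end{definition}

Such a sequence exists as soon as some constant $\mu>0$ is an $L^1(0,s_0)$ limit of convex combinations of iterates: choose $\pi_j$ after $k_{j-1}$, and $k_j$ after $\pi_j$.

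Our schedules have stepsizes $\eta_t=\bar\eta(t+1+U_t)^{-\theta}$, where $0<\theta\le1$, and a deterministic infinite set $\cD$ of \emph{deep} times. At the other times, called \emph{ordinary}, $K_t$ equals a fixed number $K_\circ$. At a deep time $t$, we draw $j$ uniformly from a deterministic finite set $\cJ_t$ of positive integers, and then draw $K_t\sim\pi_j$. Let $g_t$ be the distance from $t$ to the previous deep time, and let
\[
S_T=\sum_{t\in\cD,\,t<T}(t+1)^{-\theta},\qquad
H_T=1+\sum_{t\in\cD,\,t<T}\frac{(t+1)^{-\theta}}{|\cJ_t|}.
\]

\begin{theorem}[Spectral recovery by averaging]\label{thm:general}
Let $\eps>0$ and let $p$ have an averaging sequence. Suppose that, as $t\to\infty$ in $\cD$,
\begin{enumerate}[label=\rm(S\arabic*),itemsep=1pt]
\item $S_t\to\infty$ and $\log g_t=o(S_t)$, while $\sum_{t\in\cD}(t+1)^{-2\theta}<\infty$;
\item $|\cJ_t|\to\infty$ and $S_t+\log t=O(\min_{j\in\cJ_t}k_{j-1})$;
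\item $g_t\to\infty$ and, if $\kappa\beta>0$, also $g_t/\max_{j\in\cJ_t}k_j\to\infty$.
\end{enumerate}
Then for every $W_0$, almost surely,
\[
\log(1/\cL_T)\sim\mu\gamma_\op\bar\eta S_T,\qquad
\gap(W_T)=O(H_T/S_T)\to0 .
\]
\end{theorem}

The \emph{mean} of a cycle of $p$ is the average of its points. A cycle is \emph{visible} if there are arbitrarily small $s>0$ whose orbits converge to it. The polynomial is \emph{hyperbolic} if the orbit of each complex critical point tends to an attracting cycle or to infinity.

\begin{proposition}[Polynomials that can be averaged]\label{prop:poly}
\leavevmode
\begin{enumerate}[label=\rm(\roman*),itemsep=1pt]
\item Suppose that $p$ is hyperbolic and its visible attracting cycles have the same mean. If $P$ is a common period of these cycles, then $k_j=P2^j$ and $\pi_j=\operatorname{Unif}\{2^j,\dots,2^j+P-1\}$ form an averaging sequence. This applies to the quintic with $P=4$.
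\item Every cubic $as-bs^3$ with $1<a<3\sqrt3/2$ and $0<b<a$ satisfies Assumption~\ref{ass:poly} and has an averaging sequence.
\end{enumerate}
\end{proposition}

In case (i), the choices of $\theta$, $\cD$ and $\cJ_t$ in Theorem~\ref{thm:quintic} satisfy (S1)--(S3) for every momentum. Without momentum, every averaging sequence admits a valid schedule: keep the same $\theta$ and $\cD$, and let $\cJ_t$ consist of a growing number of sufficiently large indices.

\begin{table}[t]
\centering\small
\caption{Implicit bias of Muon with Newton--Schulz iterations.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Polynomial & Momentum & Outcome\\
\midrule
\multicolumn{4}{@{}l}{\textit{Previous results \citep{wu}}}\\
Fixed $K$, fixed $\eps>0$ & General & Yes & Frobenius\\
Growing $K_t$, fixed $\eps>0$ & $\frac32s-\frac12s^3$ & No & Spectral\\
Growing $K_t$, gradient-dependent $\eps_t$ & Quintic & No & Spectral\\
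\midrule
\multicolumn{4}{@{}l}{\textit{Recovery (Theorems~\ref{thm:quintic} and~\ref{thm:general})}}\\
Random schedule, fixed $\eps>0$ & Quintic & Yes & Spectral\\
 & Hyperbolic, equal means & Yes & Spectral\\
 & Cubics of Proposition~\ref{prop:poly} & No & Spectral\\
\midrule
\multicolumn{4}{@{}l}{\textit{Counterexamples (Theorem~\ref{thm:limits})}}\\
Any schedule, $\eps=0$ & Quintic & Yes & Not spectral\\
Any schedule with $\eta_t\to0$, $\eps>0$ & Hyperbolic, unequal means & Yes & Not spectral\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof outline of Theorem~\ref{thm:general}}

A random stepsize moves $W$ along a single line, and a singular value of $\widehat N$ may be constant on that line. The first lemma shows that a bounded number of ordinary steps moves every nonzero singular value, however small it is.

\begin{lemma}[Anti-concentration from stepsizes]\label{lem:anti}
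Let $\eps>0$. There are positive integers $m,\nu$ and constants $r,C>0$ such that the following holds for all sufficiently small $u>0$. Suppose that Muon has just taken at least $C\log(1/u)$ ordinary steps of size at most $r$, with $\rho\le r$ and $\norm E_\F\le r$ throughout. If $\kappa=0$, only these two bounds on the current state are required. Take $m$ further ordinary steps with sizes $\bh\in[0,r]^m$, and let $\widehat N(\bh)$ be the next normalized input. Then every Borel set $Y\subset[u,1]$ satisfies
\[
\vol\{\bh:\widehat N(\bh)\text{ has a singular value in }Y\}\le C\,(u+u^{-\nu}|Y|).
\]
\end{lemma}

At a deep time, let $\overline D_t$ be the expectation of $D_t$ over $K_t$ alone.

\begin{lemma}[Mean of a deep update]\label{lem:mean}
In the setting of Theorem~\ref{thm:general}, almost surely every sufficiently large $t\in\cD$ satisfies
\[
\norm{\overline D_t}_\op\le\mu+\delta_t,\qquad
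\ip{G_t}{\overline D_t}\ge(\mu-\delta_t)\gamma_\op\rho_t,\qquad
\delta_t=C\big(|\cJ_t|^{-1}+t^{-\theta}\big).
\]
\end{lemma}

\paragraph{Proof sketch.}
The statement that $b$ is a singular value after $m$ steps implies an analytic equation in the stepsizes. Its Taylor coefficients generate an ideal, and these ideals stabilize as $m$ grows, once the decay of the momentum buffer is factored out. Thus a singular value that cannot be moved in $m$ steps can never be moved. But $\eps>0$ forces $\widehat N\to0$ along a descending trajectory, so no positive value can stay fixed. O-minimality turns this into the polynomial bound of Lemma~\ref{lem:anti}.

For a given index $j$, the lemma gives $f_j(s)\approx\mu$ for all singular values $s$ above a threshold, and $f_j(s)\le\mu$ holds trivially for very small $s$. Values in between could inflate the spectral norm. Each $s$ lies in between for only boundedly many $j$, so averaging over $\cJ_t$ gives Lemma~\ref{lem:mean}. Finally, the fluctuations $\eta_t(D_t-\overline D_t)$ sum to a convergent martingale, and the ordinary steps have finite total length because the stabilizer makes them of size $O(\eta_t\cL_t)$. Appendix~\ref{app:main} contains the full proofs.

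\begin{remark}
The deep steps alone determine the limiting margin. The ordinary steps serve to randomize the singular values. The constants depend on the problem and come from compactness and Noetherian arguments, so we give no explicit time after which the bounds apply.
\end{remark}

\section{The Roles of Stabilization, Polynomial and Iteration Count}\label{sec:limits}

The counterexamples below have a single example and $W_0=0$. They hold for every realization of the schedule, so they also apply to schedules that inspect the gradients.

\begin{theorem}[Limits of spectral recovery]\label{thm:limits}
Fix any $\beta$, $\kappa$ and either choice of $\varphi$.
\begin{enumerate}[label=\rm(\roman*),itemsep=3pt]
\item Let $\eps=0$. If two visible cycles of $p$, attracting or not, have different means, then there are a problem and $c>0$ such that $\gap(W_T)\ge c$ for every schedule and every $T\ge1$. This is the case for the quintic.
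\item Let $\eps>0$ and let $p$ be hyperbolic. A random schedule with $\eta_t\to0$ that almost surely recovers the spectral margin on each separable problem exists \textbf{if and only if} all visible attracting cycles have the same mean. Otherwise, one problem defeats every schedule with $\eta_t\to0$.
\item Let $\eps>0$ and $A_1=\operatorname{diag}(2,1)$. Every schedule with $\eta_t\to0$ that recovers the spectral margin satisfies
\[
\max_{t<T}K_t\ge(1-o(1))\,\frac{\log(1/\cL_T)}{\log p'(0)} .
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) identify what the stabilizer contributes: it makes the repelling cycles irrelevant. The quintic has an attracting four-cycle with mean in $(0.902,0.906)$ and a fixed point in $(0.86,0.87)$. When $\eps=0$, a normalized singular value can remain at a preimage of this fixed point forever. When $\eps>0$, it must decay with the loss. Part (iii) shows that the iteration counts in Corollary~\ref{cor:log}, as a function of the loss attained, are optimal up to the factor $\omega$. The proofs are in Appendix~\ref{app:limits}.

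\section{Related Work}

\subsection{Implicit bias of optimization}
The max-margin theory of \citet{soudry} and \citet{gunasekar} was extended to exactly orthogonalized Muon by \citet{fan} for linear multiclass models and by \citet{gronich} for homogeneous networks. Our use of $\rho_t$ to control the loss, the curvature and the momentum lag follows \citet{fan}. The closest work is \citet{wu}. The idea of analyzing the conditional mean of a randomized quintic update, with the remainder treated as a martingale, is theirs. They also showed that two particular orbits of the quintic alternate between two intervals. Their random stabilizer rescales all singular values directly over a wide range, which is not possible when $\eps$ is fixed.

\subsection{Inexact orthogonalization and randomization}
\citet{amsel} design polynomials for accurate polar approximation. \citet{peng}, \citet{li} and \citet{shulgin} study how finitely many iterations affect convergence. \citet{gonon} show that random errors in the polar step can help on quadratics, and \citet{shumaylov} report that updates with random spectra train about as well as Muon. These works concern optimization performance, whereas we study the limiting margin.

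\citet{craciun} prove that the gradient descent map is nonsingular for almost every stepsize. Lemma~\ref{lem:anti} concerns a fixed starting point and is quantitative. Its proof borrows the ideal of Taylor coefficients, known as the Bautin ideal \citep[see][]{francoise}, and conjugation by the zero-input map from discrete-time control \citep{jakubczyk}.

\section{Conclusion}
Muon can attain the spectral max-margin with its original polynomial, its momentum and a fixed stabilizer, by changing the iteration count on a vanishing fraction of steps and slightly randomizing the stepsize. For the quintic, a positive stabilizer is necessary. Our analysis is asymptotic and concerns full-batch linear classification in exact arithmetic. We do not know whether a deterministic schedule can work for all problems at once, or whether the factor $\omega$ in Corollary~\ref{cor:log} can be replaced by a constant.

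\appendix
\section*{Contents of the Appendix}
\begin{itemize}[nosep]
\item Appendix~\ref{app:main} proves Lemmas~\ref{lem:anti} and~\ref{lem:mean} and the recovery results of Section~\ref{sec:main}.
\item Appendix~\ref{app:limits} proves the three parts of Theorem~\ref{thm:limits}.
\end{itemize}

\section{Proof of Section~\ref{sec:main}}\label{app:main}

Throughout this section $\eps>0$ and $R=\max_i\norm{A_i}_\F$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Bounds on the iterates]\label{lem:iter}
There are $c>0$ and $C\ge1$ such that, for all $k\ge0$ and $0\le s\le s'\le B$,
\[
\min\{s,c\}\le p^{\circ k}(s)\le\min\{B,C^ks\},\qquad p^{\circ k}(s)\le Cp^{\circ k}(s').
\]
\end{lemma}
\begin{proof}
Choose $s_*\in(0,1]$ such that $p$ is increasing and $p(s)\ge s$ on $[0,s_*]$. Put $c=\min\{s_*,\min_{[s_*,B]}p\}$. Then $\min\{s,c\}\le p(s)\le Cs$ on $[0,B]$, and induction gives the first claim. If the first $k$ points of the orbit of $s'$ lie in $[0,s_*]$, then $p^{\circ k}(s)\le p^{\circ k}(s')$. Otherwise $p^{\circ k}(s')\ge c\ge(c/B)p^{\circ k}(s)$.
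\end{proof}

We describe the algorithm by its \emph{state} $x=(\rho,q,E)$, where $q=w/\rho$ lies in the simplex $\mathcal Q=\{q\ge0:\sum_iq_i=n\}$. Put $\Gamma(q)=-\frac1n\sum_iq_iA_i$, so that $G=\rho\Gamma(q)$. Testing $\Gamma(q)$ against separators, and using $z/(1+z)\le1-e^{-z}\le z$ for the loss $z$ of a group, we get
\begin{equation}\label{eq:basic}
\gamma\le\norm{\Gamma(q)}_\F\le R,\qquad
\norm{\Gamma(q)}_*\ge\gamma_\op,\qquad
\frac{\cL}{1+n\cL}\le\rho\le\cL .
\end{equation}
Let $\iota=0$ if $\varphi(u)=u$ and $\iota=1$ otherwise. Write $i'\sim i$ if the two indices share a group. A step of size $h$ with $K$ iterations sends $x$ to $x^+$, where
\begin{equation}\label{eq:state}
\begin{gathered}
Z=\Gamma(q)+\kappa\beta E,\qquad
D=\mathcal P_K\Big(\frac{\rho Z}{\rho\norm Z_\F+\eps}\Big),\qquad
\xi_i=h\ip{A_i}D,\\
\tilde q_i=\frac{q_ie^{\xi_i}}{1+\iota\rho\sum_{i'\sim i}q_{i'}(e^{\xi_{i'}}-1)},\qquad
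\tau=\frac1n\sum_i\tilde q_i,\qquad
x^+=\Big(\tau\rho,\ \frac{\tilde q}\tau,\ \frac{\beta E+\Gamma(q)-\Gamma(\tilde q)}\tau\Big).
\end{gathered}
\end{equation}
Any $q\in\mathcal Q$ and $0<\rho\le1/(2n)$ arise from a loss in which each exponential is multiplied by a nonnegative constant. This loss satisfies $\cL\le2\rho$. Both \eqref{eq:basic} and the next lemma hold for such losses, with the same constants.

\begin{lemma}[One step]\label{lem:step}
Let $h$ range over a bounded interval, and let $\ell=h\norm D_\F$. Uniformly in $K$, we have $\ell\le Ch$ and
\begin{equation}\label{eq:step}
|\log(\rho^+/\rho)|\le C\ell,\qquad
\norm{E^+}_\F\le(\beta+C\ell)\norm E_\F+C\ell,\qquad
\cL^+\le\cL-h\ip GD+C\rho\ell^2 .
\end{equation}
There is $c_*>0$ such that $h,\norm E_\F\le c_*$ imply $\cL^+\le\cL-ch\rho\min\{1,\rho\}$. In that case an ordinary step also has $\norm D_\F\le C\rho$.
\end{lemma}
\begin{proof}
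Since $\norm D_\op\le B$, we have $\ell\le Ch$. Along the step, each weight changes by a factor in $[e^{-2R\ell},e^{2R\ell}]$. With \eqref{eq:state}, this gives the first two bounds in \eqref{eq:step}. Concavity of $\varphi$ gives $\nabla^2\cL\preceq R^2\rho I$, and Taylor's formula gives the third.

If $\norm E_\F\le\gamma/2$, then $\norm N_\F\asymp\rho$, and the largest singular value $s_1$ of $\widehat N$ satisfies $s_1\asymp\min\{1,\rho\}$. By Lemma~\ref{lem:iter},
\[
\ip ND\ge\norm N_\op\,p^{\circ K}(s_1)\ge c\rho\norm D_\F,\qquad
c\min\{1,\rho\}\le\norm D_\F\le C^{K+1}\rho .
\]
As $\norm{N-G}_\F\le\rho\norm E_\F$, we obtain $\cL^+\le\cL-(c-\norm E_\F-Ch)\rho\ell$. Take $c_*$ small.
\end{proof}

\begin{lemma}[Deterministic trajectory bounds]\label{lem:traj}
For the schedules of Theorem~\ref{thm:general}, the following hold uniformly over all realizations: $\norm{E_t}_\F=O(t^{-\theta})$, the loss is eventually nonincreasing, $\cL_t\to0$, and $\rho_t\ge ce^{-C_0S_t}/(t+1)$ for some constant $C_0$.
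\end{lemma}
\begin{proof}
By \eqref{eq:step}, the quantities $\cL_t$, $1/\rho_t$ and $\norm{E_t}_\F$ are uniformly bounded on every finite time interval. For large $t$ we have $\norm{E_{t+1}}_\F\le\frac{1+\beta}2\norm{E_t}_\F+Ct^{-\theta}$, which proves the first claim. Hence the descent inequality of Lemma~\ref{lem:step} applies from a deterministic time onward. The loss is therefore bounded, and \eqref{eq:basic} gives $\cL_{t+1}\le\cL_t-ct^{-\theta}\cL_t^2$. Thus $1/\cL_{t+1}\ge1/\cL_t+ct^{-\theta}$ and $\cL_t\to0$.

For large $t$, an ordinary step gives $1/\rho_{t+1}\le e^{C\rho_t}/\rho_t\le1/\rho_t+C$. A deep step multiplies $1/\rho_t$ by at most $\exp(C(t+1)^{-\theta})$. The last claim follows by induction.
\end{proof}

\begin{lemma}[Exponential attraction]\label{lem:hyp}
Let $p$ be hyperbolic. For all $s\in[0,B]$ outside a set of measure $Ce^{-ck}$, the orbit of $s$ converges to an attracting cycle, and from time $k$ onward it follows that cycle within distance $Ce^{-ck}$.
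\end{lemma}
\begin{proof}
We use the following facts about a hyperbolic polynomial \citep[Theorems~8.6 and~19.1]{milnor}. Each attracting cycle attracts a critical point. Every orbit outside the Julia set $J$ tends to an attracting cycle or to infinity. Some iterate satisfies $|(p^{\circ n_1})'|\ge4$ on $J$.

Let $V\subset\R$ be a finite union of open intervals, consisting of small neighborhoods of the real attracting cycles and of $\pm\infty$. Choose it so that $p(V)\subset V$ and orbits in the bounded intervals converge at a uniform exponential rate. The sets $\Lambda_k=\{s\in\R:p^{\circ k}(s)\notin V\}$ are finite unions of compact intervals, and they decrease to $J\cap\R$. Choose $n_0$ with $|(p^{\circ n_1})'|\ge2$ on $\Lambda_{n_0}$. Then $p'\neq0$ on $\Lambda_{n_0}$, and $|(p^{\circ k})'|\ge c2^{k/n_1}$ on $\Lambda_{n_0+k}$.

So $p^{\circ k}$ maps each component $I$ of $\Lambda_{n_0+k}$ monotonically onto a component of $\Lambda_{n_0}$, and $|p^{\circ i}(I)|\le C2^{-(k-i)/n_1}$ for $0\le i\le k$. This has two consequences. First, $J\cap\R$ contains no interval, so some $\Lambda_{n_0+n_2}$ omits a subinterval of each nondegenerate component of $\Lambda_{n_0}$. Second, $\log|p'|$ is Lipschitz on $\Lambda_{n_0}$, so $(p^{\circ k})'$ varies on $I$ by a factor bounded independently of $k$. Together these give $|\Lambda_{n_0+n_2+k}|\le(1-c)|\Lambda_{n_0+k}|$. Hence $|\Lambda_k|\le Ce^{-ck}$, and we take $\Lambda_{\lfloor k/2\rfloor}$ as the exceptional set.
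\end{proof}

\begin{lemma}[Dynamics of the quintic]\label{lem:quintic}
The quintic satisfies Assumption~\ref{ass:poly} with $B=5/4$ and is hyperbolic. It has exactly one positive attracting cycle, of period four and with mean in $(0.902,0.906)$. It also has a fixed point in $(0.86,0.87)$. Both are visible.
\end{lemma}
\begin{proof}
The critical points are $\pm z_1$ and $\pm z_2$. To five decimals, $z_1=0.55453$, $z_2=1.05014$, $p(z_1)=1.20237$ and $p(z_2)=0.68183$. As a quadratic in $s^2$, the ratio $p(s)/s$ has negative discriminant, so it is positive. Also $p(5/4)<1.18$. This verifies Assumption~\ref{ass:poly}. Direct evaluation gives the following table.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Interval & $p$ at the endpoints & Image contained in & Bound on $|p'|$\\
\midrule
$[1.2023,1.2024]$ & $0.94624,\ 0.94664$ & $[0.946,0.947]$ &\\
$[0.946,0.947]$ & $0.75515,\ 0.75391$ & $I_2$ &\\
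$I_0=[0.6818,0.6825]$ & $1.13439,\ 1.13367$ & $I_1$ & $1.1$\\
$I_1=[1.1335,1.135]$ & $0.75152,\ 0.75426$ & $I_2$ & $1.9$\\
$I_2=[0.751,0.756]$ & $1.04960,\ 1.04253$ & $I_3$ & $1.5$\\
$I_3=[1.042,1.051]$ & $0.68238,\ 0.68184$ & $I_0$ & $0.14$\\
\bottomrule
\end{tabular}
\end{center}
The inclusions hold because $p$ is monotone on each interval except $I_3$, where its minimum is $p(z_2)\in I_0$. The derivative bounds need only be checked at endpoints, since the only positive zero of $p''$ is near $0.84$. Their product is below $0.44$, so $p^{\circ4}$ is a contraction of $I_0$. This gives an attracting four-cycle with one point in each $I_i$, and hence the bounds on its mean. The cycle attracts $z_1$ and $z_2$, and its negative attracts $-z_1$ and $-z_2$. So $p$ is hyperbolic and has no other attracting cycle.

The fixed point exists because $p(0.86)>0.86$ and $p(0.87)<0.87$. Finally, $p$ maps $[0,z_1]$ onto $[0,p(z_1)]$ and satisfies $p(s)\ge2s$ there. Every point of $(0,1.2]$ therefore has arbitrarily small positive iterated preimages.
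\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}

We use three standard tools.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian \citep{frisch}.
\item In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal satisfies $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$. This is Krull's intersection theorem.
\item Call a set or function \emph{definable} if it is first-order definable from polynomials and restrictions of analytic functions to compact boxes. A definable function is $C^1$ outside a closed null set. In a definable family of subsets of $\R$, or of functions on $\R$, the number of components, or of intervals of monotonicity, is uniformly bounded. A positive definable function of $u>0$ is at least $u^\nu$ for some integer $\nu$ and all small $u$ \citep{dries}.
\end{itemize}

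\paragraph{Step 1: an analytic equation for singular values.}
Let $\cX(r)=\{0\le\rho\le r,\ q\in\mathcal Q,\ \norm E_\F\le r\}$, viewed inside the affine space $\{\sum_iq_i=n\}$. Let $T_h$ be the map \eqref{eq:state} with $K=K_\circ$. On $\cX(0)$ we have $\norm Z_\F\ge\gamma$, $D=0$ and $\tau=1$. Thus $T_hx$ is jointly analytic near $\{0\}\times\cX(0)$, and $T_h$ fixes $\cX(0)$ pointwise. Moreover,
\[
T_0(\rho,q,E)=(\rho,q,\beta E).
\]
Put $N^z(x)=\rho(\Gamma(q)+zE)$. The input used by Muon is $N^{\kappa\beta}(x)$, and $N^z(T_0x)=N^{\beta z}(x)$. Define
\[
Q(N,b)=\prod_\pm\det\big(b^2(\eps\pm\norm N_\F)^2I-NN^\top\big).
\]
The product is even in $\norm N_\F$, so $Q$ is a polynomial in $N$ and $b$. It vanishes whenever $b$ is a singular value of $N/(\norm N_\F+\eps)$. Because $\eps>0$,
\begin{equation}\label{eq:Q0}
Q(0,b)=(b\eps)^{4d_1}\neq0\qquad\text{for }b>0 .
\end{equation}
Set $F_m(\bh;x,z,b)=Q\big(N^z(T_{h_m}\cdots T_{h_1}x),b\big)$.

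\paragraph{Step 2: stabilization of the ideals.}
Let $\mathcal O$ be the ring of analytic germs along $\cX(0)$. The ring $\mathcal O[z,b]$ is Noetherian, by the theorems of Frisch and Hilbert. Since $\beta>0$, it has the automorphisms
\[
\mathsf Af(x,z,b)=f(T_0x,z,b),\qquad \mathsf Bf(x,z,b)=f(x,\beta z,b).
\]
Let $\mathcal I_m\subset\mathcal O[z,b]$ be the ideal generated by the Taylor coefficients of $F_m$ at $\bh=0$. The identities $F_{m+1}(0,\bh)=\mathsf AF_m(\bh)$ and $F_{m+1}(\bh,0)=\mathsf BF_m(\bh)$ show that $\mathsf A\mathcal I_m$ and $\mathsf B\mathcal I_m$ lie in $\mathcal I_{m+1}$. So the chains $\mathsf A^{-m}\mathcal I_m$ and $\mathsf B^{-m}\mathcal I_m$ are increasing, and both stabilize. Fix $m\ge1$ with
\begin{equation}\label{eq:ideals}
\mathsf A\mathcal I_m=\mathcal I_{m+1}=\mathsf B\mathcal I_m .
\end{equation}
Let $\bff(x,z,b)$ be a finite vector of Taylor coefficients of $F_m$ that generates $\mathcal I_m$ and includes the constant term $F_m(0)=Q(N^{\beta^mz}(x),b)$. By \eqref{eq:ideals}, $|\mathsf A\bff|\asymp|\mathsf B\bff|$ near $\cX(0)\times[0,1]^2$.

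Since $F_{m+1}(h,\bh;x,z,b)=F_m(\bh;T_hx,z,b)$, all Taylor coefficients of $\bff(T_hx,z,b)$ in $h$ lie in $\mathcal I_{m+1}$, which is generated by $\mathsf A\bff$. Consider the analytic function $(\bff(T_hx,z,b)-\mathsf A\bff)/h$ in the local ring of convergent power series at a point of $\{0\}\times\cX(0)\times[0,1]^2$. Its entries lie in $(\mathsf A\bff)+(h^k)$ for every $k$, and hence in $(\mathsf A\bff)$ by Krull's theorem. By compactness,
\[
|\bff(T_hx,z,b)-\mathsf A\bff(x,z,b)|\le C|h|\,|\mathsf A\bff(x,z,b)|
\]
on a neighborhood of this set. Therefore there are $r>0$ and $C_1\ge1$ such that
\begin{equation}\label{eq:star}
C_1^{-1}|\bff(x,\beta z,b)|\le|\bff(T_hx,z,b)|\le C_1|\bff(x,\beta z,b)|
\end{equation}
for $x\in\cX(2r)$, $0\le h\le r$ and $z,b\in[0,1]$. Decrease $r$ so that $r\le\min\{c_*,1/(4n)\}$ and $T_{h_m}\cdots T_{h_1}x$ is analytic near $[0,r]^m\times\cX(2r)$.

\paragraph{Step 3: the coefficients are not too small.}
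We claim that $\bff(x,0,b)\ne0$ for $x\in\cX(r)$ and $0<b\le1$. If $\rho=0$, this follows from \eqref{eq:Q0}. Otherwise, suppose that $\bff(x,0,b)=0$, and iterate $T_h$ from $x$ with a small constant $h>0$. By Lemma~\ref{lem:step}, the bound $\norm E_\F\le r$ is preserved and the loss decreases to zero from a value at most $2r$. So the states $x_k$ stay in $\cX(2r)$, and $N^0(x_k)\to0$. The upper bound in \eqref{eq:star} gives $\bff(x_k,0,b)=0$ for all $k$. In particular $Q(N^0(x_k),b)=0$, which contradicts \eqref{eq:Q0} in the limit.

The minimum of $|\bff(x,0,b)|$ over $x\in\cX(r)$ and $b\in[u,1]$ is thus a positive definable function of $u$. It is at least $u^{\nu_0}$ for some $\nu_0$ and all small $u$.

Now let $x$ be the current state in the lemma. Suppose that $\kappa>0$, and let $x'$ be the state $k=\lceil C\log(1/u)\rceil$ steps earlier. Apply the lower bound in \eqref{eq:star} $k$ times and use that $\bff$ is Lipschitz in $z$. For $b\in[u,1]$,
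\[
|\bff(x,\kappa\beta,b)|\ge C_1^{-k}|\bff(x',\kappa\beta^{k+1},b)|
\ge C_1^{-k}\big(u^{\nu_0}-C_2\beta^k\big).
\]
With $C$ large enough, there is an integer $\nu_1$ such that, for small $u$,
\begin{equation}\label{eq:good}
|\bff(x,\kappa\beta,b)|\ge u^{\nu_1}\qquad\text{for all }b\in[u,1].
\end{equation}
If $\kappa=0$, this holds for every $x\in\cX(r)$ with $\nu_1=\nu_0$. Let $\cX_u$ be the set of $x\in\cX(r)$ that satisfy \eqref{eq:good}. These sets are compact and form a definable family.

\paragraph{Step 4: the volume bound.}
Let $\sigma(\bh,x)$ be the singular value of $\widehat N(\bh)$ in a fixed position of the decreasing order. It is continuous and definable. It suffices to prove the bound for each such $\sigma$.

Consider $x\in\cX_u$ and a closed axis-parallel cube in $[0,r]^m$ of side $u$ on which $\sigma(\cdot,x)\ge u$. If $\sigma$ were equal to a constant $b$ on this cube, then the analytic function $F_m(\cdot\,;x,\kappa\beta,b)$ would vanish identically, contrary to \eqref{eq:good}. So $\sigma$ has positive oscillation on the cube. The pairs of such states and cubes form a compact set. The least oscillation, taken to be $1$ if there is no such pair, is therefore a positive definable function of $u$. It is at least $u^\nu$ for some $\nu$ and all small $u$.

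Fix $x\in\cX_u$. Let $V_0$ be the set of $\bh\in(0,r)^m$ near which $\sigma$ is $C^1$ and at which $\sigma\ge u$ and $\max_i|\partial_i\sigma|<u^\nu$. On a cube of side $u$ inside $V_0$, the oscillation would be at most $mu^{\nu+1}<u^\nu$. Hence $V_0$ contains no such cube. Define
\[
V_i=\{\bh:\bh+[0,u]e_i\subset V_{i-1}\},\qquad i=1,\dots,m .
\]
Then $V_m$ is empty. A line parallel to $e_i$ meets $V_{i-1}$ in a number of intervals bounded independently of $x$ and $u$, and each interval loses length at most $u$ in passing to $V_i$. Thus $\vol(V_{i-1}\setminus V_i)\le Cu$, and $\vol(V_0)\le Cu$.

At almost every $\bh\notin V_0$ with $\sigma\in Y$, some partial derivative satisfies $|\partial_i\sigma|\ge u^\nu$. On each line parallel to $e_i$, the function $\sigma$ has boundedly many intervals of monotonicity. Changing variables on each of them gives
\[
\vol\{\sigma\in Y,\ |\partial_i\sigma|\ge u^\nu\}\le Cu^{-\nu}|Y| .
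\]
Summing over $i$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:mean}}

Let $c$ be the exponent in Definition~\ref{def:avg}, and put
\[
u_j=e^{-ck_{j-1}/(\nu+2)},\qquad
Y_j=\{s\in[u_j,s_0]:|f_j(s)-\mu|>u_j\},\qquad
v_t=t^{-2m-2}e^{-C_0S_t}.
\]
Then $u_{j+1}\le u_j^2$, and Markov's inequality gives $|Y_j|\le Cu_j^{\nu+1}$. Call $j\in\cJ_t$ \emph{resolved} if $u_j\le v_t$. By (S2) and the doubling of $k_j$, the number of unresolved indices is bounded independently of $t$.

Let $t\in\cD$ be large, and condition on all choices made before step $t-m$. By (S3) and Lemma~\ref{lem:traj}, Lemma~\ref{lem:anti} applies at time $t-m$ with $u=u_j$, for each resolved $j$. The stepsizes $\eta_{t-m},\dots,\eta_{t-1}$ are independent, and each has density at most $Ct^2$. So the probability that $\widehat N_t$ has a singular value in $Y_j$ for some resolved $j$ is at most
\[
Ct^{2m}\sum_{j\text{ resolved}}u_j\le Ct^{2m}v_t\le Ct^{-2}.
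\]
By the Borel--Cantelli lemma, this happens only finitely often. Consider a large $t\in\cD$ at which it does not happen. Since $\rho_t\to0$, every singular value $s$ of $\widehat N_t$ is at most $s_0$. For a resolved $j$, one of the following cases holds.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $s\ge u_j$. Then $|f_j(s)-\mu|\le u_j$.
\item $s\le\mu C^{-k_j}$, with $C$ from Lemma~\ref{lem:iter}. Then $f_j(s)\le\mu$.
\item $\mu C^{-k_j}<s<u_j$. Then $f_j(s)\le B$.
\end{enumerate}
If $j<j'$ both fall under (c) for the same $s$, then $c'k_{j'-1}\le\log(1/s)\le C'k_j$. Since $k_{j'-1}\ge2^{j'-1-j}k_j$, only boundedly many indices fall under (c).

The matrix $\overline D_t$ is obtained by applying $\bar f=|\cJ_t|^{-1}\sum_{j\in\cJ_t}f_j$ to the singular values of $\widehat N_t$. As $\sum_ju_j<\infty$, every such singular value satisfies
\[
0\le\bar f(s)\le\mu+C/|\cJ_t|,\qquad\text{and}\qquad
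\bar f(s)\ge\mu-C/|\cJ_t|\quad\text{if }s\ge v_t .
\]
The first bound controls $\norm{\overline D_t}_\op$. By Lemma~\ref{lem:traj}, the largest singular value is at least $c\rho_t\ge ctv_t$. Hence the values below $v_t$ carry a fraction $O(1/t)$ of the nuclear norm, and
\[
\ip{N_t}{\overline D_t}\ge(\mu-C/|\cJ_t|-C/t)\norm{N_t}_* .
\]
The lemma follows from $\norm{N_t-G_t}_\F\le Ct^{-\theta}\rho_t$ and $\norm{G_t}_*\ge\gamma_\op\rho_t$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

The partial sums of
\[
\sum_{t\in\cD}\eta_t(D_t-\overline D_t)\qquad\text{and}\qquad
\sum_{t\in\cD}\eta_t\frac{\ip{G_t}{D_t-\overline D_t}}{\cL_t}
\]
are martingales with increments of size $O((t+1)^{-\theta})$. By (S1) they are bounded in $L^2$, so they converge almost surely. Fix a realization for which they converge and Lemma~\ref{lem:mean} holds. From now on, constants may depend on it.

Put $\widetilde S_T=\sum_{t\in\cD,t<T}\eta_t\sim\bar\eta S_T$. By (S1) and (S2), $\sum_{t\in\cD,t<T}\eta_t\delta_t=O(H_T)=o(S_T)$. Late ordinary steps do not increase the loss. At a deep step, \eqref{eq:step} gives
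\[
\log\cL_{t+1}\le\log\cL_t-\eta_t\ip{G_t}{D_t}/\cL_t+C\eta_t^2 .
\]
Summing, and using Lemma~\ref{lem:mean} with $\rho_t/\cL_t\ge1-n\cL_t$, we get
\begin{equation}\label{eq:loss}
\log(1/\cL_T)\ge\mu\gamma_\op\widetilde S_T-CH_T-C\sum_{t\in\cD,\,t<T}\eta_t\cL_t .
\end{equation}
Since $\cL_t\to0$, this already implies $\cL_T\le Ce^{-cS_T}$.

Let $t'<t$ be consecutive deep times. For $t'<s\le t$ we have $S_s=S_t$ and $\eta_s\le\bar\eta(S_t-S_{t'})$. By (S1), $g_t=e^{o(S_t)}$, so
\[
\sum_{s\ge0}\eta_s\cL_s\le C+C\sum_{t\in\cD}g_t(S_t-S_{t'})e^{-cS_t}
\le C+C\int_0^\infty e^{-cS/2}\,dS<\infty .
\]
Thus the last sum in \eqref{eq:loss} is bounded. Late ordinary steps have $\norm{D_s}_\F\le C\cL_s$, so their total length is finite. With Lemma~\ref{lem:mean} and the first martingale, this gives
\[
\norm{W_T}_\op\le\mu\widetilde S_T+CH_T .
\]
Finally, $\varphi(e^{-\ip{A_i}{W_T}})\le n\cL_T$ for every $i$. Therefore
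\[
\mu\gamma_\op\widetilde S_T-CH_T\le\log(1/\cL_T)-C\le\min_i\ip{A_i}{W_T}
\le\gamma_\op\norm{W_T}_\op\le\mu\gamma_\op\widetilde S_T+CH_T .
\]
Both conclusions follow.\qed

\subsection{Proof of Proposition~\ref{prop:poly}}

(i) There are finitely many attracting cycles. Choose $s_0$ so that each one attracting a point of $(0,s_0]$ is visible, and let $\mu>0$ be their common mean. By Lemma~\ref{lem:hyp}, $|f_j-\mu|\le Ce^{-c2^j}$ on $(0,s_0]$ outside a set of measure $Ce^{-c2^j}$. Since $0\le f_j\le B$, the required integral bound follows. Lemma~\ref{lem:quintic} covers the quintic.

(ii) On $I=[0,\sqrt{a/b}]$ the cubic is unimodal and vanishes at both endpoints. Its maximum is $\frac{2a}{3\sqrt3}\sqrt{a/b}<\sqrt{a/b}$, so Assumption~\ref{ass:poly} holds with $B=\max\{1,\max_Ip\}$. Its critical point is quadratic, and its Schwarzian derivative $-(6ab+36b^2s^2)/p'(s)^2$ is negative. For such a map, either almost every orbit converges to one cycle, or Lebesgue measure is ergodic, meaning that invariant measurable functions are constant almost everywhere (\citealp{blokh}; see also \citealp[Chapter~V]{demelo}).

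Let $\phi_k=\frac1k\sum_{i=1}^kp^{\circ i}$. In the first case, $\phi_k$ converges in $L^1$ to the mean of the cycle. In the second, let $\phi$ be a weak-$*$ limit of a subsequence in $L^\infty(I)$. Composition with $p$ is weak-$*$ continuous, because $p$ pushes absolutely continuous measures to absolutely continuous measures. Since $\norm{\phi_k\circ p-\phi_k}_\infty=O(1/k)$, the function $\phi$ is invariant, hence constant. By Mazur's lemma, convex combinations of the $\phi_k$ converge to it in $L^2$. In both cases the constant is positive, by Lemma~\ref{lem:iter}. The observation after Definition~\ref{def:avg} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:quintic} and Corollary~\ref{cor:log}}

We apply Theorem~\ref{thm:general} with $K_\circ=5$ and the averaging sequence of Proposition~\ref{prop:poly}(i), for which $k_j=2^{j+2}$.

In Theorem~\ref{thm:quintic}, $\theta=1/3$ and $\cD=\{i^2:i\ge8\}$. Hence $S_t\asymp t^{1/6}$, $g_t\asymp t^{1/2}$, $|\cJ_t|\asymp\log t$ and $\sum_{t\in\cD}t^{-2/3}<\infty$. The indices $j\in\cJ_t$ satisfy $t^{1/6}\le k_{j-1}<k_j\le4t^{1/3}$. So (S1)--(S3) hold, and $H_T=O(T^{1/6}/\log T)$. The deep steps use $\sum_{i\le\sqrt T}O(i^{2/3})=O(T^{5/6})$ iterations.

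For Corollary~\ref{cor:log}, choose a positive nondecreasing $\omega_1\to\infty$ with $\omega_1(t)\le\min\{\log t,\omega(t)^{1/3}\}$ for large $t$. Take $\theta=1/2$. Starting at a large time, let the deep time after $t$ be $t+\lceil\sqrt t/\omega_1(t)\rceil$, and let
\[
\cJ_t=\{j:\omega_1(t)\log t\le2^j\le\omega_1(t)^2\log t\}.
\]
Between consecutive deep times, the increase of $S$ is comparable to $\omega_1(t)$ times the increase of $\log t$. Hence $\log t=o(S_t)$ and $S_t=O(\omega_1(t)\log t)$. Also $g_t\ge c\sqrt t/\log t$, which gives $\sum_{t\in\cD}1/t<\infty$, while $k_j=O(\log^3t)$ on $\cJ_t$. So (S1)--(S3) hold, and $K_t\le\omega(t)\log t$ for large $t$.\qed

\section{Proof of Section~\ref{sec:limits}}\label{app:limits}

In this section the problem has one example $A$, which is diagonal with positive entries, and $W_0=0$. Then $\gamma_\op=\norm A_*$ and $\widehat N_t=-\chi_tA$ for a scalar $\chi_t>0$. The iterates are diagonal, with
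\begin{equation}\label{eq:diag}
(W_T)_{ii}=\sum_{t<T}\eta_t\,p^{\circ K_t}(\chi_tA_{ii}).
\end{equation}
The margin $m_t=\ip A{W_t}$ is increasing. Suppose that $\eps>0$, $\eta_t\to0$ and $\cL_t\to0$. Then \eqref{eq:step} gives $E_t\to0$, so
\begin{equation}\label{eq:chi}
m_t\to\infty,\qquad m_{t+1}-m_t\to0,\qquad
\chi_t\sim e^{-m_t}/\eps,\qquad \cL_t\sim e^{-m_t}.
\end{equation}

\subsection{Auxiliary lemma}

By Koenigs' linearization theorem \citep[\S8]{milnor}, there is a real-analytic function $\Psi$ on $\R$ with $\Psi(0)=0$, $\Psi'(0)=1$ and $\Psi(az)=p(\Psi(z))$. Put $\psi(x)=\Psi(a^x)$. Then
\[
p^{\circ K}(\psi(x))=\psi(x+K),\qquad \psi(x)\asymp\min\{1,a^x\},
\]
where the second relation uses Lemma~\ref{lem:iter}. Let $\Phi_P(x)=\frac1P\sum_{j=0}^{P-1}\psi(x+j)$ and, where the limit exists, $\bar\psi(x)=\lim_{P\to\infty}\Phi_P(x)$. The function $\bar\psi$ is $1$-periodic with values in $[c,B]$. If the orbit of $\psi(x)$ converges to a cycle, then $\bar\psi(x)$ is the mean of that cycle.

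Call a set $\Omega=\Omega+1$ \emph{regular} if $\Phi_P\to\bar\psi$ uniformly on $\Omega\cap[0,\infty)$.

\begin{lemma}[Comparison of two blocks]\label{lem:ladder}
Let $\Omega$ be regular and $\delta>0$. For all large $P$ and all $x,x'\in\Omega$ with $x'\ge x+2P$,
\[
\frac{\Phi_P(x')}{\Phi_P(x)}\ge(1-\delta)\frac{\bar\psi(x')}{\bar\psi(x)} .
\]
\end{lemma}
\begin{proof}
In $P\Phi_P(x)$, the terms with $x+j<0$ sum to $O(1)$, and the others sum to at most $P\bar\psi(x)+o(P)$. So $\Phi_P(x)\le\bar\psi(x)+o(1)$ uniformly on $\Omega$. If $x'\ge0$, then $\Phi_P(x')=\bar\psi(x')+o(1)$ uniformly, and the claim follows. If $x'<0$, then $\Phi_P(x')\ge ca^{x'}$ and $\Phi_P(x)\le Ca^{x+P}\le Ca^{x'-P}$. The ratio is then at least $ca^P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}(i)}

Choose $x,x'$ such that the orbits of $\psi(x)$ and $\psi(x')$ converge to the two cycles, with $\bar\psi(x')>\bar\psi(x)$. The set $\{x,x'\}+\mathbb Z$ is regular. Fix $\delta>0$ with $\lambda:=(1-\delta)\bar\psi(x')/\bar\psi(x)>1$, and take $P$ from Lemma~\ref{lem:ladder}. Shift $x$ and $x'$ by negative integers so that $x'\ge x+2P$ and the $2P$ numbers $\psi(x+j),\psi(x'+j)$, $0\le j<P$, have squares summing to less than one. Let $A$ have these diagonal entries and one more, chosen so that $\norm A_\F=1$.

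Since $\eps=0$, we have $\chi_t=1$. By \eqref{eq:diag}, step $t$ raises the averages of the two blocks of $W$ by $\eta_t\Phi_P(x+K_t)$ and $\eta_t\Phi_P(x'+K_t)$. By Lemma~\ref{lem:ladder}, the second increase is at least $\lambda$ times the first, whatever $K_t$ is. So some diagonal entry of $W_T$ is at most $\norm{W_T}_\op/\lambda$, and
\[
\gap(W_T)\ge(1-1/\lambda)\min_iA_{ii}>0 .
\]
Lemma~\ref{lem:quintic} supplies the two cycles for the quintic.\qed

\subsection{Proof of Theorem~\ref{thm:limits}(ii)}

If the means agree, apply Proposition~\ref{prop:poly}(i) and Theorem~\ref{thm:general} with the $\theta$, $\cD$ and $\cJ_t$ of Theorem~\ref{thm:quintic}.

Suppose that they do not. Let $O$ be the set of $x$ for which the orbit of $\psi(x)$ converges to an attracting cycle. It is open and $1$-periodic, and it has full measure by Lemma~\ref{lem:hyp}. On $O$ the function $\bar\psi$ is locally constant but not constant. By the Cauchy--Schwarz inequality,
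\[
\int_0^1\!\!\int_0^1\frac{\bar\psi(x+y)}{\bar\psi(x)}\,dx\,dy
=\int_0^1\bar\psi\ \int_0^1\frac1{\bar\psi}>1 .
\]
Fix $y\in[0,1]$ for which the inner integral exceeds one, and put $\zeta(x)=\bar\psi(x+y)/\bar\psi(x)$. Choose $\delta>0$ and a $1$-periodic set $\Omega_0\subset O\cap(O-y)$, made of finitely many closed intervals per period, such that
\[
\lambda:=(1-3\delta)\int_{\Omega_0\cap[0,1]}\zeta(x)\,dx>1 .
\]
Let $\Omega\subset O$ be a closed periodic neighborhood of $\Omega_0\cup(\Omega_0+y)$. On a compact subset of the attracting basins, the iterates approach their cycles uniformly and have bounded derivatives. Hence $\Omega$ is regular, and $(\log\psi)'$ is bounded on it. Take $P$ from Lemma~\ref{lem:ladder}.

Let $A$ have two blocks of diagonal entries, indexed by $0\le j<P$. The lower block contains $a^j$ with multiplicity $\lceil n_*a^{-j}\rceil$, where $n_*$ is a large constant. The upper block contains each $a^{2P+y+j}$ once. Then $\gamma_\op\ge n_*P$.

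Consider any schedule with $\eta_t\to0$. We may assume that $\cL_t\to0$, since otherwise recovery fails. Put $x_t=-(m_t+\log\eps)/\log a$. By \eqref{eq:chi}, for each fixed $v$,
\[
p^{\circ K_t}(\chi_ta^v)=\psi(x_t+K_t+v+o(1)),
\]
where the error term does not depend on $K_t$. Let $\alpha_t$ and $\alpha'_t$ be the averages over $j$ of $p^{\circ K_t}(\chi_ta^j)$ and $p^{\circ K_t}(\chi_ta^{2P+y+j})$. For large $t$ with $x_t\in\Omega_0$, the bound on $(\log\psi)'$ and Lemma~\ref{lem:ladder} give $\alpha'_t/\alpha_t\ge(1-2\delta)\zeta(x_t)$. Moreover,
\[
m_{t+1}-m_t\le\eta_tP\big((n_*+a^P)\alpha_t+a^{3P}\alpha'_t\big).
\]
Since $\zeta$ is bounded, we can fix $n_*$, independently of the schedule, so that these two inequalities imply
\[
\eta_t\alpha'_t\ge\frac{1-3\delta}{n_*P}\,\zeta(x_t)\,(m_{t+1}-m_t)
\qquad\text{for large $t$ with }x_t\in\Omega_0 .
\]
By \eqref{eq:diag}, the average entry of the upper block of $W_T$ is $\sum_{t<T}\eta_t\alpha'_t$. The sum of the right-hand sides is a Riemann sum of the periodic step function $\zeta\mathbf 1_{\Omega_0}$, with mesh tending to zero. Hence
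\[
\norm{W_T}_\op\ge(\lambda-o(1))\frac{m_T}{n_*P},\qquad\text{so}\qquad
\liminf_{T\to\infty}\gap(W_T)\ge n_*P(1-1/\lambda)>0 .
\]
This proves part (ii).\qed

\subsection{Proof of Theorem~\ref{thm:limits}(iii)}

Let $b_t=(W_t)_{11}-(W_t)_{22}$. Recovery means that $m_t/\norm{W_t}_\op\to3$, which forces $b_t=o(m_t)$. If the claim fails, then by \eqref{eq:chi} there is $\delta\in(0,1/2)$ such that $\max_{t<T}K_t\log a\le(1-2\delta)m_T$ for infinitely many $T$.

For such a $T$, let $T'$ be the first time at which $m_{T'}\ge(1-\delta)m_T$. Then $m_T-m_{T'}=\delta m_T+o(1)$. For $T'\le t<T$ we have $a^{K_t}\chi_t\le Ce^{-\delta m_T}\to0$. Since $p^{\circ K}(s)=\Psi(a^K\Psi^{-1}(s))$ for small $s$, it follows that
\[
p^{\circ K_t}(2\chi_t)=(2+o(1))\,p^{\circ K_t}(\chi_t),
\]
uniformly over these $t$. Thus $b_{t+1}-b_t=(\frac15+o(1))(m_{t+1}-m_t)$, and $b_T-b_{T'}=(\delta/5+o(1))m_T$. This contradicts $b_t=o(m_t)$.\qed

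\end{document}
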